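\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\Ne}{{\mathcal{N}}}
\newcommand{\calF}{{\mathcal{F}}}
\newcommand{\calE}{{\mathcal{E}}}
\newcommand{\calR}{{\mathcal{R}}}
\newcommand{\calT}{{\mathcal{T}}}
\newcommand{\calP}{{\mathcal{P}}}
\newcommand{\calC}{{\mathcal{C}}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\reals}{{\mathbb{R}}}
\newcommand{\natsN}{{\mathbb{N}_0}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb{P}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Aev}{A_{\mathrm{e}}}
\newcommand{\Aod}{A_{\mathrm{o}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

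\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{An Exact Stationarity Criterion for Damped Softplus Poisson Autoregressions on Reversible Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The nonlinear generalized network autoregressive (NGNAR) model for counts admits negative coefficients, but its published stationarity condition ignores their signs. We find the exact condition for the softplus model with conditionally independent Poisson counts on an undirected network with reversible weights. The number of nodes and the lag-one parameters are arbitrary. Later lags must satisfy a damping condition, which is empty for one lag and, for two lags, asks that the eigenvalues of the lag-two matrix exceed $-1$. The criterion involves one number, $\sigma$, the maximum of a quadratic form over non-negative patterns of period two. The process is geometrically ergodic if and only if $\sigma<1$, and it is transient if $\sigma>1$. With non-negative intercepts, a stationary solution exists if and only if $\sigma<1$, with no boundary case excluded. When $\sigma=1$ and there are finitely many maximizing patterns, an explicit index separates positive recurrence, null recurrence and transience. We evaluate the criterion on bipartite and complete networks, and show that deciding stationarity is NP-hard even with one lag and global parameters.
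\end{abstract}

\section{Introduction}

\subsection{Count time series on networks}
Let $G$ be a fixed graph with nodes $1,\ldots,N$. At each time $t$ we observe a vector $\bX_t=(X_{1,t},\ldots,X_{N,t})^T$ of non-negative integers. Write $\Ne^{(r)}(i)$ for the set of nodes at graph distance $r$ from node $i$, known as its $r$th-stage neighbours. Given non-negative connection weights $w_{i,q}$, let $W^{(r)}$ be the matrix with entries
\begin{equation}
[W^{(r)}]_{i,q}=w_{i,q}\,\mathbb{I}\{q\in\Ne^{(r)}(i)\}.
\end{equation}
The weights are called normalised if every non-zero row of every $W^{(r)}$ sums to one. The GNAR$(p,[s_1,\ldots,s_p])$ model of \citet{gnar} is the vector autoregression with coefficient matrices
\begin{equation}\label{eq:Aj}
A_j=\diag(\alpha_{1,j},\ldots,\alpha_{N,j})+\sum_{r=1}^{s_j}\beta_{j,r}W^{(r)},\qquad j=1,\ldots,p.
\end{equation}
It is called global when $\alpha_{i,j}=\alpha_j$ for all $i$.

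\subsection{NGNAR models}
\citet{ln23} carried this structure over to counts. Their thinning-based GNARI model, like the linear Poisson network autoregression of \citet{pnar}, needs non-negative coefficients. Their NGNAR model avoids that restriction by passing the linear predictor through a response function. We study the version for which they develop their theory. Conditionally on the past, $\calF_{t-1}$, the components of $\bX_t$ are independent and
\begin{equation}\label{eq:model}
X_{i,t}\mid\calF_{t-1}\sim\Poi(M_{i,t}),\qquad \bM_t=s_c(\bL_t),\qquad \bL_t=\alpha_0+\sum_{j=1}^pA_j\bX_{t-j}.
\end{equation}
Here $\alpha_0\in\reals^N$ is the vector of intercepts and $s_c(u)=c^{-1}\log(1+e^{cu})$, with $c>0$, is the softplus response of \citet{softplus}, applied entry-wise.

The vector $\bY_t=(\bX_t,\ldots,\bX_{t-p+1})$ is a Markov chain on $\natsN^{Np}$. It is irreducible and aperiodic, because all of its $p$-step transition probabilities are positive. We call the process transient, recurrent or geometrically ergodic when this chain is. A strictly stationary solution of~\eqref{eq:model} exists precisely when the chain is positive recurrent, and its law is then unique.

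\subsection{Existing stationarity conditions}\label{sec:existing}
For normalised weights, \citet{ln23} obtain geometric ergodicity and finite moments from
\begin{equation}\label{eq:abs}
\sum_{j=1}^p\Big(|\alpha_{i,j}|+\sum_{r=1}^{s_j}|\beta_{j,r}|\Big)<1,\qquad i=1,\ldots,N,
\end{equation}
and they note that~\eqref{eq:abs} is not necessary. It treats a negative coefficient as though it were positive, although negative coefficients are the reason for using the model. Conditions based on absolute values are also used for nonlinear network autoregressions \citep{nna,kmcc26} and for nonlinear Hawkes processes \citep{bm96}. Absolute values can sometimes be replaced by positive parts \citep{cmm3}, but this still discards the stabilising effect of inhibition. That effect is exhibited by \citet{rl20} for a Hawkes process with two populations.

The exact results that we know for signed Poisson autoregressions of this type concern a single node. \citet{cmm2} take two lags and the response $\relu(u)=u^+=\max(u,0)$. They find a curve that separates geometric ergodicity from transience, and leave the curve itself unclassified. \citet{cmm3} obtain a partial classification for three lags. \citet{lz26} show that a univariate softplus INGARCH model can be stationary at a unit root when its drift is negative. In the other direction, \citet{bk26} prove that no algorithm decides stationarity for general signed $\relu$ Hawkes processes. This suggests that an exact multivariate criterion will need some structure. We use the structure supplied by an undirected network.

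\subsection{Some deterministic systems with symmetric interactions}\label{sec:determ}
Our proofs use several ideas from deterministic systems. \citet{go80} showed that symmetric threshold networks, updated in parallel, settle into cycles of period at most two, and \citet{mw89} gave an energy function for networks with continuous states. \citet{hss03} related stability of symmetric threshold-linear differential equations to copositivity, that is, positivity of a quadratic form on the non-negative orthant. Our treatment of later lags uses a frequency-domain multiplier in the manner of \citet{zf68} and a storage function in the sense of \citet{willems72}. Our energy inequality is related to the linear convergence of splitting algorithms \citep{lt92}. The passage from a deterministic Lyapunov function to ergodicity follows \citet{ct85}, and the test functions used at criticality go back to \citet{lamperti60}.

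\section{NGNAR Stationarity: An Exact Criterion}
This section gives a necessary and sufficient replacement for~\eqref{eq:abs} under two assumptions: reversible weights and damped later lags. The proofs are collected in the appendix.

\subsection{Assumptions and the threshold}

\subsubsection{Reversible weights}
\begin{assumption}\label{ass:rev}
There are $d_1,\ldots,d_N>0$ such that $d_i[A_j]_{i,q}=d_q[A_j]_{q,i}$ for all $i$, $q$ and $j$.
\end{assumption}
This holds for all parameter values, including node-specific $\alpha_{i,j}$, in two common situations. The first is a model with stage-one neighbours on any undirected graph, whose weights are obtained by normalising symmetric affinities. Equal weights and inverse distance weights are examples, with $d_i$ the total affinity of node $i$. The second is a model with any number of stages and symmetric weights, such as equal weights on a vertex-transitive graph. Our theorems use only Assumption~\ref{ass:rev} and not the form~\eqref{eq:Aj}.

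We equip $\reals^N$ with the inner product $\ip{x}{x'}=\sum_id_ix_ix_i'$, for which every $A_j$ is self-adjoint. For vectors made of several blocks of length $N$, we add the inner products of the blocks. The associated norm is $|\cdot|$.

\subsubsection{Damping of later lags}
\begin{assumption}\label{ass:damp}
For every $\omega\in[0,\pi]$, all eigenvalues of
\begin{equation}
\Phi(\omega)=I+\sum_{j=2}^p\frac{\sin\{(j-1)\omega\}}{\sin\omega}\,A_j
\end{equation}
are positive, where the ratios are defined by continuity at the end points.
\end{assumption}
The matrix $A_1$ does not appear, so nothing is assumed when $p=1$. When $p=2$, the assumption says that the eigenvalues of $A_2$ exceed $-1$. For any $p$, it holds if $\sum_{j\geq2}(j-1)\rho(A_j)<1$, where $\rho$ denotes spectral radius.

\subsubsection{Threshold definition}
A sequence in $\reals^N$ with period two can be identified with a vector in $\reals^{2N}$. Lag $j$ acts on such vectors through
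\begin{equation}
\tilde A_j=\begin{bmatrix}A_j&0\\0&A_j\end{bmatrix}\ \text{for even $j$},\qquad
\tilde A_j=\begin{bmatrix}0&A_j\\A_j&0\end{bmatrix}\ \text{for odd $j$}.
\end{equation}
\begin{definition}
Let $\tilde A=\sum_{j=1}^p\tilde A_j$ and $Q=I-\tilde A$. Define
\begin{equation}\label{eq:sigma}
\sigma=\max\{\ip{z}{\tilde Az}:z\in\reals_+^{2N},\ |z|=1\}.
\end{equation}
\end{definition}
Thus $\sigma$ is the largest Pareto eigenvalue of $\tilde A$ \citep{seeger99}, and $\sigma<1$ says that $Q$ is strictly copositive.

\subsection{Stationarity and ergodicity}
The following is our main result.
\begin{theorem}\label{thm:main}
Consider model~\eqref{eq:model} under Assumptions~\ref{ass:rev} and~\ref{ass:damp}, with any $c>0$ and $\alpha_0\in\reals^N$.
\begin{enumerate}
\item[(a)] If $\sigma<1$, the process is geometrically ergodic and its stationary solution has finite moments of all orders.
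\item[(b)] If $\sigma>1$, the process is transient. From every initial state, there is positive probability that $\limsup_{t\to\infty}t^{-1}\log|\bX_t|>0$.
\item[(c)] If $\sigma=1$, the process is not geometrically ergodic, and it has no stationary solution with all moments finite. If, in addition, $\alpha_0\geq0$, it has no stationary solution.
\end{enumerate}
In particular, when the intercepts are non-negative, a stationary solution exists if and only if $\sigma<1$.
\end{theorem}

The estimation theory of \citet{ln23} calls on~\eqref{eq:abs} to obtain ergodicity and moments of all orders. Under our two assumptions, Theorem~\ref{thm:main} identifies the whole set of parameters for which these are available.

\begin{remark}
Under the same assumptions, causal stationarity of the GNAR model implies stationarity of the NGNAR model with the same coefficients. Indeed, if $I-\sum_ju^jA_j$ is invertible for $-1\leq u\leq1$, then it is positive definite at $u=\pm1$, by self-adjointness and continuity. These two matrices give the action of $Q$ on vectors of the form $(x,\pm x)$. Hence $Q$ is positive definite and $\sigma<1$.
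\end{remark}

\begin{remark}\label{rem:sharp}
For $p=2$, the bound $-1$ in Assumption~\ref{ass:damp} cannot be lowered. Take $N=1$, $A_2<-1$ and $2|A_2|^{1/2}<A_1<1+|A_2|$. Then $\sigma=A_1+A_2<1$, but the characteristic roots of the linear recursion are positive and distinct, and the larger exceeds one. \citet{cmm2} prove transience here for the $\relu$ response. The softplus model is transient too. The recursion expands a narrow cone about its dominant direction and maps that cone strictly into itself, which is all that the last paragraph of the proof of Theorem~\ref{thm:main}(b) needs.
\end{remark}

\subsection{Recurrence at the threshold}
Suppose that $\sigma=1$. Define the cone of critical patterns
\begin{equation}
K=\{v\in\reals_+^{2N}:\ip{v}{Qv}=0\},
\end{equation}
and put $\tilde\alpha=(\alpha_0,\alpha_0)$ and $H=I+\sum_{j=2}^p(j-1)\tilde A_j$. The matrix $H$ is positive definite, because it acts as $\Phi(0)$ on vectors $(x,x)$ and as $\Phi(\pi)$ on vectors $(x,-x)$. For non-zero $v=(x,x')\in K$, let
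\begin{equation}\label{eq:theta}
\theta(v)=\frac{\ip{v}{\tilde\alpha}\,\ip{v}{Hv}}{\sum_{i=1}^Nd_i^2\{x_i^3+(x_i')^3\}}.
\end{equation}
This index is constant along each ray of $K$.

\begin{theorem}\label{thm:crit}
Under Assumptions~\ref{ass:rev} and~\ref{ass:damp}, suppose that $\sigma=1$ and that $K$ consists of finitely many rays. Let $\theta^*$ be the largest value of $\theta$ on these rays. Then the process is positive recurrent if $\theta^*<0$, null recurrent if $0\leq\theta^*\leq1$, and transient if $\theta^*>1$.
\end{theorem}

\subsection{Properties of the skeleton}\label{sec:skeleton}
Both theorems rest on two deterministic lemmas, for which Assumptions~\ref{ass:rev} and~\ref{ass:damp} remain in force. Here and in the appendix we take $p$ to be even. Appending a zero matrix if necessary changes neither the process nor the quantities defined above.

For any sequence $(x_t)$ in $\reals^N$, write
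\begin{equation}
h_t=\sum_{j=1}^pA_jx_{t-j},\quad r_t=x_t-h_t,\quad \Delta_t=x_t-x_{t-2},\quad \zeta_t=(x_t,x_{t-1}).
\end{equation}
A \emph{state} is a vector $y=(x_0,\ldots,x_{1-p})\in\reals_+^{Np}$. Its \emph{skeleton path} is given by $x_t=h_t^+$ for $t\geq1$, and we set $F(y)=(x_p,\ldots,x_1)$. The map $F$ is Lipschitz and positively homogeneous.

For $v\in\reals^{2N}$, let $v_t$ denote its first block when $t$ is even and its second block when $t$ is odd, with entries $v_{i,t}$. Let $\bar v=(v_0,\ldots,v_{1-p})$.

\subsubsection{An energy inequality}
\begin{lemma}\label{lem:energy}
There are $\epsilon>0$, $\eta\in(0,1)$ and a quadratic form $S$ in $(\Delta_0,\ldots,\Delta_{3-p})$, with $S\geq\epsilon\sum_{t=3-p}^0|\Delta_t|^2$, such that the energy
\begin{equation}
\calE(y)=\ip{\zeta_0}{Q\zeta_0}+S(\Delta_0,\ldots,\Delta_{3-p})
\end{equation}
satisfies, along the skeleton path from every state $y$,
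\begin{align}
\calE\{F(y)\}+\epsilon\sum_{t=1}^p|\Delta_t|^2&\leq\calE(y),\label{eq:diss}\\
\calE\{F(y)\}+\eta\,|\calE\{F(y)\}|&\leq\calE(y).\label{eq:geom}
\end{align}
For $p=2$, the form $S$ has no arguments and equals zero.
\end{lemma}
By~\eqref{eq:geom}, positive energy shrinks geometrically and negative energy grows geometrically in size. This leads to parts (a) and (b) of Theorem~\ref{thm:main}.

\subsubsection{A test function for the critical case}
When $\sigma=1$, every critical pattern is a periodic orbit of the skeleton, so the outcome depends on the noise. To each $v\in K$ we attach the linear functional
\begin{equation}
\ell_v(y)=\sum_{j=1}^p\sum_{t=1-j}^0\ip{v_{t+j}}{A_jx_t}.
\end{equation}
For $\alpha_0\geq0$, this would give a submartingale were it not for counts at the coordinates where $Qv>0$, which inhibit the pattern $v$. The cone $K$ may be a union of many faces, and the inhibiting coordinates change from one face to another. Part (c) of the next lemma builds a maximum of the functionals $\ell_v$ in which the inhibitors of the maximizing pattern always have a very negative predictor, even where faces meet. Let $K_1=\{v\in K:\ip{v}{Hv}=2\}$, which is compact.

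\begin{lemma}\label{lem:select}
Suppose that $\sigma=1$.
\begin{enumerate}
\item[(a)] If $v\in K$, then $Qv\geq0$, and the skeleton path from $\bar v$ has $x_t=v_t$ and $h_t=(v-Qv)_t$. Moreover, for an arbitrary sequence $(x_t)$,
\begin{equation}\label{eq:ellinc}
\ell_v(x_p,\ldots,x_1)-\ell_v(x_0,\ldots,x_{1-p})=\sum_{t=1}^p\{\ip{v_t}{r_t}-\ip{(Qv)_t}{x_t}\}.
\end{equation}
\item[(b)] If $v,z\in K_1$, then $\ell_v(\bar z)\leq1$, with equality if and only if $v=z$.
\item[(c)] There are a compact set $\calP\subset K$ and $\delta>0$ for which $V(y)=\max_{v\in\calP}\ell_v(y)$ has the following properties. If $y$ is a non-zero state with $\calE(y)\leq\delta|y|^2$, then $V(y)\geq\delta|y|$. Further, every maximizer $v\in\calP$ and the skeleton path from $y$ satisfy
\begin{gather}
h_{i,t}\leq-\delta|y|\quad\text{whenever }(Qv)_{i,t}>0\text{ and }1\leq t\leq p,\label{eq:silent}\\
\sum_{t=1}^p\sum_{i=1}^Nd_i^2v_{i,t}^2x_{i,t}\geq\delta|y|.\label{eq:active}
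\end{gather}
\end{enumerate}
\end{lemma}

\subsection{Remarks on computation}
A maximizer in~\eqref{eq:sigma}, restricted to its support, is an eigenvector of a principal submatrix of $\tilde A$. Hence $\sigma$ is the largest eigenvalue of a principal submatrix that has an eigenvector with positive entries, as in the copositivity test of \citet{kaplan00}. This calculation is finite, but its cost grows exponentially with $N$. No criterion can be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop:np}
It is NP-hard to decide whether a global NGNAR$(1,[2])$ model~\eqref{eq:model} with rational parameters fails to have a stationary solution. This holds even for regular undirected graphs, equal normalised weights and intercepts equal to one.
\end{proposition}

\section{Example: Global Models with Stage-One Neighbours}

\subsection{Closed forms for the threshold}
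Let $G$ be a connected undirected graph with $N\geq2$, and let $W=W^{(1)}$ be obtained by normalising positive symmetric affinities. Consider
\begin{equation}\label{eq:global}
A_1=\alpha_1I+\beta W,\qquad A_2=\alpha_2I,\qquad \alpha_2>-1.
\end{equation}
Both assumptions hold, and $\alpha_2=0$ gives the global NGNAR$(1,[1])$ model.

\begin{proposition}\label{prop:global}
For model~\eqref{eq:global}, the following statements hold.
\begin{enumerate}
\item[(a)] We have $\sigma\leq\alpha_2+\alpha_1^++\beta^+$. The inequality is strict if and only if $\alpha_1<0<\beta$ and $G$ is not bipartite.
\item[(b)] If $G$ is complete with equal weights, $N$ is even and $\beta>0$, then
\begin{equation}
\sigma=\alpha_2+\max\left\{\alpha_1+\beta,\ \frac{\beta N}{2(N-1)}\right\}.
\end{equation}
\end{enumerate}
\end{proposition}
So the stationarity region depends on the shape of the network, which~\eqref{eq:abs} cannot detect. Take $\alpha_2=0$. On a bipartite graph, no negative $\alpha_1$ can stabilise $\beta>1$, because the counts can alternate between the two classes of nodes. On a large complete graph of even order, a sufficiently negative $\alpha_1$ stabilises values of $\beta$ up to almost two.

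\subsection{The 50-node ring}
The simulations of \citet{ln23} use a ring of 50 nodes, which is bipartite. Take equal weights, $\alpha_2=0$ and a common intercept $a$. For $a\geq0$, the model has a stationary solution if and only if
\begin{equation}
\max(\alpha_1,\ \beta,\ \alpha_1+\beta)<1.
\end{equation}
This region is unbounded, whereas~\eqref{eq:abs} gives the square $|\alpha_1|+|\beta|<1$.

On the boundary $\beta=1$, $\alpha_1<0$, the proof of Proposition~\ref{prop:global} shows that $K$ has two rays. Each alternates between the indicators of the odd and even nodes, and~\eqref{eq:theta} gives $\theta^*=50a$. On the boundary $\alpha_1=1$, $\beta<0$, the cone $K$ consists of all $(x,x)$ with $x\geq0$ supported on a set of mutually non-adjacent nodes. Theorem~\ref{thm:crit} does not apply there, but Theorem~\ref{thm:main}(c) does. Table~\ref{tab:ring} lists some cases.

\begin{table}
\centering
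\begin{tabular}{r|r|r|c|c|l}
$\alpha_1$&$\beta$&$a$&$|\alpha_1|+|\beta|$&$\sigma$&Behaviour\\\hline
$0.5$&$-0.4$&$10$&$0.9$&$0.5$&geometrically ergodic\\
$0.5$&$-5$&$10$&$5.5$&$0.5$&geometrically ergodic\\
$-5$&$0.9$&$10$&$5.9$&$0.9$&geometrically ergodic\\
$1$&$-0.4$&$10$&$1.4$&$1$&no stationary solution\\
$-0.5$&$1$&$-0.01$&$1.5$&$1$&positive recurrent\\
$-0.5$&$1$&$0.02$&$1.5$&$1$&null recurrent\\
$-0.5$&$1$&$0.03$&$1.5$&$1$&transient\\
$-5$&$1.1$&$10$&$6.1$&$1.1$&transient
\end{tabular}
\caption{Global NGNAR$(1,[1])$ models on the 50-node ring, classified by Theorems~\ref{thm:main} and~\ref{thm:crit}. Only the first satisfies~\eqref{eq:abs}.\label{tab:ring}}
\end{table}

\section{Discussion}
For softplus Poisson models with reversible weights and damped later lags, $\sigma<1$ is necessary and sufficient for geometric ergodicity. With non-negative intercepts it is also necessary and sufficient for stationarity. Although the model may have many lags, only patterns of period two need to be examined.

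Several cases remain open. Assumption~\ref{ass:rev} generally fails for directed networks, and it can fail when several neighbour stages are normalised separately on an irregular graph. Assumption~\ref{ass:damp} can fail for strong seasonal lags, so for $p\geq3$ some models that satisfy~\eqref{eq:abs} lie outside our theorems. If $\sigma=1$ and $K$ has infinitely many rays, we have not separated null recurrence from transience, nor decided when negative intercepts give a heavy-tailed stationary solution. Finally, our convergence rates depend on $N$.

\appendix

\section{Proofs}
We use the notation of Section~\ref{sec:skeleton}. The letters $C$ and $b$ denote positive constants that do not depend on the state and may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $\Aev$ and $\Aod$ be the sums of the $A_j$ over even and odd $j$. For $0\leq k\leq p-2$, put $B_k=A_{k+2}+A_{k+4}+\cdots$, so that $B_0=\Aev$. Writing each $x_{t-j}$ as $x_t$ or $x_{t-1}$ minus a sum of differences gives, for any sequence,
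\begin{equation}\label{eq:resid}
r_t=(I-\Aev)x_t-\Aod x_{t-1}+\sum_{k=0}^{p-2}B_k\Delta_{t-k}.
\end{equation}
Put $q_t=\ip{\zeta_t}{Q\zeta_t}$. Self-adjointness gives
\begin{equation*}
q_t-q_{t-1}=2\ip{\Delta_t}{(I-\Aev)x_t-\Aod x_{t-1}}-\ip{\Delta_t}{(I-\Aev)\Delta_t}.
\end{equation*}
Together with~\eqref{eq:resid}, this yields
\begin{equation}\label{eq:balance}
q_t-q_{t-1}+T_t(\Delta)=2\ip{\Delta_t}{r_t},
\end{equation}
where, for a sequence $u$,
\begin{equation*}
T_t(u)=\ip{u_t}{(I+B_0)u_t}+2\sum_{k=1}^{p-2}\ip{u_t}{B_ku_{t-k}}.
\end{equation*}

The ratio $\sin\{(j-1)\omega\}/\sin\omega$ is the sum of $\cos k\omega$ over $k=-(j-2),-(j-4),\ldots,j-2$. Hence $\Phi(\omega)=I+B_0+2\sum_{k\geq1}B_k\cos k\omega$. By Assumption~\ref{ass:damp}, the eigenvalues of $\Phi$ are at least $2\epsilon$ for some $\epsilon>0$. Parseval's identity then shows that every finitely supported sequence $(u_t)_{t\leq0}$ satisfies
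\begin{equation}\label{eq:toeplitz}
\sum_{t\leq0}\{T_t(u)-\epsilon|u_t|^2\}\geq\epsilon\sum_{t\leq0}|u_t|^2.
\end{equation}
Define $S(u_0,\ldots,u_{3-p})$ as the infimum of the left side over the entries with $t\leq2-p$. The left side is the square of an inner-product norm, and $S$ is the square of a quotient of that norm. So $S$ is a quadratic form, and~\eqref{eq:toeplitz} gives its lower bound.

The term $T_t(\Delta)$ involves only $\Delta_t,\ldots,\Delta_{t+2-p}$. Appending $\Delta_t$ to a sequence that ends in $\Delta_{t+2-p},\ldots,\Delta_{t-1}$, and taking the infimum, therefore gives
\begin{equation}\label{eq:storage}
S(\Delta_t,\ldots,\Delta_{t+3-p})\leq S(\Delta_{t-1},\ldots,\Delta_{t+2-p})+T_t(\Delta)-\epsilon|\Delta_t|^2.
\end{equation}
On a skeleton path, for $t\geq1$, we have $r_t\geq0$ and $r_{i,t}=0$ whenever $x_{i,t}>0$. Thus $\ip{\Delta_t}{r_t}=-\ip{x_{t-2}}{r_t}\leq0$. Adding~\eqref{eq:balance} and~\eqref{eq:storage} and summing over $t=1,\ldots,p$ proves~\eqref{eq:diss}.

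For~\eqref{eq:geom}, apply~\eqref{eq:resid} at times $p$ and $p-1$, and use $x_{p-2}=x_p-\Delta_p$. This gives $(r_p,r_{p-1})=Q\zeta_p+e$, where $e$ is a linear function of $\Delta_1,\ldots,\Delta_p$. Let $J$ be the support of $\zeta_p$, let $z$ be the restriction of $\zeta_p$ to $J$, and let $Q_J$ be the corresponding principal submatrix. The vector $(r_p,r_{p-1})$ vanishes on $J$, so $|Q_Jz|\leq|e|$.

Expanding $z$ in eigenvectors of the self-adjoint matrix $Q_J$ shows that $|\ip{z}{Q_Jz}|\leq C|Q_Jz|^2$. One constant serves for all of the finitely many sets $J$. Hence $|q_p|\leq C|e|^2$. As $S(\Delta_p,\ldots,\Delta_3)$ is a quadratic form, we obtain
\begin{equation*}
|\calE\{F(y)\}|\leq C\sum_{t=1}^p|\Delta_t|^2.
\end{equation*}
Substitution in~\eqref{eq:diss} proves~\eqref{eq:geom} with $\eta=\min(\epsilon/C,1/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
(a) Each $v\in K$ minimizes $\ip{z}{Qz}$ over the orthant. Hence $Qv\geq0$, and $Qv$ vanishes on the support of $v$. It follows that $v=(v-Qv)^+$. Since $(v-Qv)_t=\sum_jA_jv_{t-j}$, the skeleton path from $\bar v$ is as stated.

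For an arbitrary sequence, let $\ell(t)=\sum_{j=1}^p\sum_{n=t+1-j}^t\ip{v_{n+j}}{A_jx_n}$. Self-adjointness and $v_{t+j}=v_{t-j}$ give
\begin{equation}\label{eq:ellstep}
\ell(t)-\ell(t-1)=\ip{(v-Qv)_t}{x_t}-\ip{v_t}{h_t}=\ip{v_t}{r_t}-\ip{(Qv)_t}{x_t}.
\end{equation}
As $p$ is even, $\ell(p)=\ell_v(x_p,\ldots,x_1)$. Summing~\eqref{eq:ellstep} proves~\eqref{eq:ellinc}.

(b) Take $x_t=z_t$ for all $t$, so that $r_t=(Qz)_t$. For each $j$, the inner sums in $\ell(0)$ and $\ell(-1)$ together contain $j$ even and $j$ odd values of $n$. Therefore
\begin{equation*}
\ell(0)+\ell(-1)=\sum_{j=1}^pj\ip{v}{\tilde A_jz}=\ip{v}{Hz}-\ip{v}{Qz}.
\end{equation*}
Adding~\eqref{eq:ellstep} at $t=0$ gives
\begin{equation*}
2\ell_v(\bar z)=\ip{v}{Hz}-\ip{v_1}{(Qz)_1}-\ip{(Qv)_0}{z_0}.
\end{equation*}
The two subtracted terms are non-negative, and they vanish if $v=z$. By the Cauchy--Schwarz inequality for $H$, we have $\ip{v}{Hz}\leq2$, with equality only if $v=z$. This proves (b).

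(c) For each subset $J$ of the $2N$ coordinates and each $z\in K_1$, put
\begin{equation*}
K_1^J=\{v\in K_1:Qv\text{ vanishes on }J\},\qquad f_J(z)=\max_{v\in K_1^J}\ell_v(\bar z),
\end{equation*}
with $f_J=-\infty$ if $K_1^J$ is empty. Otherwise $f_J$ is continuous. By (b), $f_J(z)\leq1$, with equality if and only if $z\in K_1^J$.

We choose numbers $\epsilon_{2N}>\cdots>\epsilon_0>0$ in that order. By (b) and compactness, we can choose $\epsilon_{2N}$ so that, for $v,z\in K_1$,
\begin{equation}\label{eq:overlap}
(1+\epsilon_{2N})\ell_v(\bar z)\geq1\quad\Longrightarrow\quad\ip{v}{z}>0.
\end{equation}
Given $\epsilon_{k+1}$, we choose $\epsilon_k$ so that, whenever $|J|=k$, $\iota\notin J$ and $z\in K_1^{\{\iota\}}$,
\begin{equation}\label{eq:bonus}
(1+\epsilon_k)f_J(z)\geq1\quad\Longrightarrow\quad(1+\epsilon_{k+1})f_{J\cup\{\iota\}}(z)>1+\epsilon_k.
\end{equation}
To see that this is possible, suppose that~\eqref{eq:bonus} fails along a sequence of values of $\epsilon_k$ tending to zero. We may assume that $J$ and $\iota$ are fixed and that the offending points converge to some $z\in K_1^{\{\iota\}}$. Then $f_J(z)=1$, so $z\in K_1^{J\cup\{\iota\}}$. Thus $f_{J\cup\{\iota\}}$ tends to one along the offending points, and the conclusion of~\eqref{eq:bonus} eventually holds. This is a contradiction.

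Define $\calP=\bigcup_J(1+\epsilon_{|J|})K_1^J$. Let $z\in K_1$, and suppose that the maximum defining $V(\bar z)$ is attained at $v\in(1+\epsilon_{|J|})K_1^J$. Since $z\in K_1^{\emptyset}$,
\begin{equation*}
1<V(\bar z)=(1+\epsilon_{|J|})f_J(z)\leq1+\epsilon_{|J|}.
\end{equation*}
If $Qz$ vanished at some $\iota\notin J$, then~\eqref{eq:bonus} would supply a larger value. So $Qz$ is strictly positive outside $J$. There $z$ vanishes, and the predictor $z-Qz$ of the skeleton path from $\bar z$ is strictly negative. Also, \eqref{eq:overlap} shows that the supports of $v$ and $z$ meet, so the left side of~\eqref{eq:active} is positive at $y=\bar z$.

Finally, suppose that no $\delta$ has the required properties. By homogeneity, there are unit states $y^{(n)}$ with $\calE(y^{(n)})\leq1/n$, and maximizers $v^{(n)}$, for which one of the three conclusions fails with $\delta=1/n$. Since $\sigma=1$, the energy is non-negative on the orthant and vanishes exactly on $\{\bar z:z\in K\}$. Along a subsequence, therefore, $y^{(n)}$ converges to a positive multiple of $\bar z$ for some $z\in K_1$, and $v^{(n)}$ converges to some $v$ within a fixed set $(1+\epsilon_{|J|})K_1^J$. The limit $v$ is a maximizer at $\bar z$, and every coordinate at which $Qv^{(n)}>0$ lies outside $J$. By the previous paragraph and continuity, all three conclusions hold for large $n$ with a fixed positive $\delta$. This contradiction completes the proof.
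\end{proof}

\subsection*{Probabilistic preliminaries}
We work with the chain $\bZ_n=\bY_{np}$, all of whose transition probabilities are positive. Since $\bY$ is irreducible and aperiodic, the two chains have the same recurrence classification and the same invariant law, and one is geometrically ergodic if and only if the other is.

We use the following standard facts about irreducible aperiodic chains on a countable space \citep[Chapters 8, 11, 14 and 15]{mt09}. Let $f\geq0$, and suppose that $Pf(y)=\E\{f(\bZ_1)\mid\bZ_0=y\}$ is finite for all $y$.
\begin{enumerate}
\item[(M1)] If $f\geq1$ and $Pf\leq(1-b)f$ outside a finite set, the chain is geometrically ergodic and $f$ is integrable under the invariant law.
\item[(M2)] If $Pf\leq f-b$ outside a finite set, the chain is positive recurrent.
\item[(M3)] If $Pf\leq f$ outside a finite set and $f$ has finite sublevel sets, the chain is recurrent.
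\item[(M4)] If the chain is geometrically ergodic, the return time to any state has a finite exponential moment.
\end{enumerate}

In what follows the chain starts from $\bZ_0=y$, and $x_t$ and $h_t$ refer to the skeleton path from $y$. For every $k\geq2$,
\begin{equation}\label{eq:noise}
\E|\bZ_1-F(y)|^k\leq C_k(1+|y|)^{k/2}.
\end{equation}
Indeed, $0\leq s_c(u)-u^+\leq c^{-1}\log2$ gives $|\bM_t-x_t|\leq C(1+\sum_{j}|\bX_{t-j}-x_{t-j}|)$. The $k$th absolute central moment of $\Poi(\lambda)$ is at most $C_k(1+\lambda)^{k/2}$, and $|x_t|\leq C|y|$ for $t\leq p$. Induction over $t=1,\ldots,p$ now bounds $\E|\bX_t-x_t|^k$ as required.

Call the first step \emph{regular} if the event
\begin{equation*}
\calR=\{|\bZ_1-F(y)|\leq|y|^{2/3}\}
\end{equation*}
occurs, and define regularity of later steps in the same way. Call a quantity \emph{negligible} if it is $O(|y|^{-n})$ for every $n$ as $|y|\to\infty$. By~\eqref{eq:noise} and the Markov and Cauchy--Schwarz inequalities,
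\begin{equation}\label{eq:irregular}
\E\{(1+|y|+|\bZ_1|)^k;\calR^c\}\ \text{is negligible for every $k\geq0$.}
\end{equation}
On $\calR$, for $1\leq t\leq p$, each of $\bX_t-x_t$, $\bM_t-x_t$ and $\bL_t-h_t$ is $O(|y|^{2/3})$, and
\begin{equation}\label{eq:energynoise}
\calE(\bZ_1)=\calE\{F(y)\}+O(|y|^{5/3}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The state $y$ is a linear function of $\zeta_0,\Delta_0,\ldots,\Delta_{3-p}$, and $\ip{\zeta_0}{Q\zeta_0}\geq(1-\sigma)|\zeta_0|^2$. Hence $\calE(y)\geq b|y|^2$ on the orthant. With $R=\bZ_1-F(y)$, inequality~\eqref{eq:geom} gives
\begin{equation*}
0\leq\calE(\bZ_1)\leq(1+\eta)^{-1}\calE(y)+C(|y||R|+|R|^2).
\end{equation*}
By~\eqref{eq:noise} and Minkowski's inequality, for each $k\geq1$,
\begin{equation*}
[\E\{\calE(\bZ_1)^k\}]^{1/k}\leq(1+\eta)^{-1}\calE(y)+C_k(1+|y|)^{3/2}.
\end{equation*}
So (M1) applies to $f=1+\calE^k$ for every $k$.
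\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\Gamma=-\calE$. Since $\sigma>1$, there is a non-negative integer vector $v$ with $\ip{v}{Qv}<0$, and then $\Gamma(\bar v)>0$. Introduce the norm $\|y\|=|\zeta_0|+\sum_{t=3-p}^0|\Delta_t|$. If $\Gamma(y)>0$, then Lemma~\ref{lem:energy} gives $\Gamma\{F(y)\}\geq\Gamma(y)/(1-\eta)$ and
\begin{equation*}
\|F(y)\|\leq\|y\|+2\sum_{t=1}^p|\Delta_t|\leq\|y\|+C_0\Gamma\{F(y)\}^{1/2},
\end{equation*}
where $C_0=2(p/\epsilon)^{1/2}$. Choose $\Lambda$ so large that $\Lambda'=\Lambda(1-\eta)^{1/2}+C_0$ is less than $\Lambda$ and that $\bar v$ belongs to the cone
\begin{equation*}
\calC=\{y\in\reals_+^{Np}:0<\|y\|^2\leq\Lambda^2\Gamma(y)\}.
\end{equation*}
Then $\|F(y)\|\leq\Lambda'\Gamma\{F(y)\}^{1/2}$ for $y\in\calC$. So $F$ maps $\calC$ strictly into itself.

On $\calC$, both $\Gamma(y)$ and $\Gamma\{F(y)\}$ lie between positive multiples of $|y|^2$. Using~\eqref{eq:energynoise}, $\Lambda'<\Lambda$ and $1/(1-\eta)>1+\eta$, we see that a regular step from a sufficiently large $y\in\calC$ gives $\bZ_1\in\calC$ and $\Gamma(\bZ_1)\geq(1+\eta)\Gamma(y)$. By~\eqref{eq:irregular}, the step is irregular with probability at most $C/\Gamma(y)$. Start from a large integer multiple $y$ of $\bar v$. The probability that an irregular step ever occurs is at most
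\begin{equation*}
\frac{C}{\Gamma(y)}\sum_{n\geq0}(1+\eta)^{-n}<1.
\end{equation*}
Thus $|\bZ_n|$ grows geometrically with positive probability. This $y$ can be reached from every state, which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We show that long excursions from the zero state have polynomially large probability.

\emph{Step 1: a tube about the critical patterns.} As $\sigma=1$, the energy is non-negative on the orthant and $S\leq\calE$. With~\eqref{eq:diss}, this gives $\epsilon\sum_{t=3-p}^p|\Delta_t|^2\leq2\calE(y)$. Hence $|F(y)-y|\leq C\calE(y)^{1/2}$. Define
\begin{equation*}
g(y)=\calE(y)^{1/2}-|y|^{7/8},\qquad m(y)=\max\{\calE(y)^{1/2},|y|^{7/8}\}.
\end{equation*}
On $\calR$ we have $|\bZ_1-y|\leq Cm(y)$. Then~\eqref{eq:geom} and~\eqref{eq:energynoise} give
\begin{equation*}
g(\bZ_1)\leq(1+\eta)^{-1/2}m(y)+C|y|^{5/6}-|y|^{7/8}+\{Cm(y)\}^{7/8}.
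\end{equation*}
Note that $m(y)-|y|^{7/8}=g(y)^+$. So there is $\eta'\in(0,1/2)$ such that, on $\calR$ and for all sufficiently large $y$,
\begin{equation}\label{eq:tube}
|\bZ_1-y|\leq Cm(y),\qquad g(\bZ_1)\leq g(y)^+-\eta'm(y).
\end{equation}
Let $\calT$ be the set of integer states with $\calE(y)\leq|y|^{7/4}$. By~\eqref{eq:tube}, a regular step from a large $y\in\calT$ stays in $\calT$ and has length $O(|y|^{7/8})$. The set $\calT$ is unbounded, because rounding a large multiple of $\bar v$, for $v\in K_1$, gives a state with energy $O(|y|)$.

\emph{Step 2: increments of the functionals.} Let $v$ lie in a fixed compact subset of $K$. Apply~\eqref{eq:ellinc} to the random sequence $(\bX_t)$ and use $s_c(u)=u+s_c(-u)$. This gives
\begin{equation}\label{eq:decomp}
\ell_v(\bZ_1)-\ell_v(y)=\frac p2\ip{v}{\tilde\alpha}+U_0+U_+-U_-,
\end{equation}
where
\begin{equation*}
U_0=\sum_{t=1}^p\ip{v_t}{\bX_t-\bM_t},\quad U_+=\sum_{t=1}^p\ip{v_t}{s_c(-\bL_t)},\quad U_-=\sum_{t=1}^p\ip{(Qv)_t}{\bX_t}.
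\end{equation*}
Both $U_+$ and $U_-$ are non-negative. The term $U_0$ is a sum of martingale differences, and conditional independence gives $\E U_0^2=\sum_{t,i}d_i^2v_{i,t}^2\E M_{i,t}$.

Suppose that~\eqref{eq:silent} holds. At each coordinate contributing to $U_-$, we have $x_{i,t}=0$, and $M_{i,t}$ is exponentially small in $|y|$ on $\calR$. Hence $U_-=O(|y|^{2/3})$ on $\calR$. Also $\E X_{i,t}=\E M_{i,t}$ is negligible there by~\eqref{eq:irregular}, so $\E U_-$ is negligible. Put $U=\frac p2\ip{v}{\tilde\alpha}+U_0-U_-$. Using~\eqref{eq:irregular} again, we find that $U=O(|y|^{2/3})$ on $\calR$ and
\begin{equation}\label{eq:moments}
\begin{split}
\E(U;\calR)&=\frac p2\ip{v}{\tilde\alpha}+\text{a negligible term},\\
\E(U^2;\calR)&=\sum_{t=1}^p\sum_{i=1}^Nd_i^2v_{i,t}^2x_{i,t}+O(|y|^{2/3}).
\end{split}
\end{equation}

Now let $y\in\calT$ be large. Then Lemma~\ref{lem:select}(c) applies, and $\delta|y|\leq V(y)\leq C|y|$. Take $v\in\calP$ to be a maximizer at $y$. Since $U_+\geq0$,
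\begin{equation}\label{eq:Vlower}
V(\bZ_1)\geq\ell_v(\bZ_1)\geq V(y)+U.
\end{equation}
By~\eqref{eq:moments} and~\eqref{eq:active}, there are positive constants $C_1$ and $b_1$ with
\begin{equation*}
\E(U;\calR)\geq-C_1,\qquad b_1V(y)\leq\E(U^2;\calR)\leq C_1V(y).
\end{equation*}
If $\alpha_0\geq0$, the negative part of $\E(U;\calR)$ is negligible.

\emph{Step 3: two drift inequalities.} Let $k=1$ if $\alpha_0\geq0$. Otherwise, choose an integer $k$ with $(k-1)b_1>2C_1$. The function $\phi(u)=u^k+1/u$ is increasing and strictly convex on $[1,\infty)$. Write $V=V(y)$. By~\eqref{eq:Vlower} and Taylor's theorem, $\E[\phi\{V(\bZ_1)\};\calR]-\phi(V)$ is at least
\begin{equation*}
\phi'(V)\E(U;\calR)+\tfrac12\{1+o(1)\}\phi''(V)\E(U^2;\calR)-\phi(V)\Prob(\calR^c).
\end{equation*}
When $k=1$, the middle term is at least $bV^{-2}$, and the negative parts of the others are negligible. When $k>1$, the expression is at least $kV^{k-1}\{(k-1)b_1/2-C_1+o(1)\}$. In both cases it is positive for large $y$. The same expansion gives an upper bound for the decreasing function $1/u$. Thus there is $u_0\geq2$ such that, for $y\in\calT$ with $V=V(y)\geq u_0$,
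\begin{gather}
\E[\phi\{V(\bZ_1)\};\calR]\geq\phi(V),\label{eq:sub}\\
\E\{1/V(\bZ_1);\calR\}\leq V^{-1}+CV^{-2},\qquad\Prob(\calR^c)\leq CV^{-2}.\label{eq:slow}
\end{gather}
The function $V(\cdot)$ is Lipschitz. By Step 1, we may therefore also assume that a regular step from such a state stays in $\calT$ and changes $V$ by a factor between $1/2$ and $2$.

\emph{Step 4: long excursions.} Fix $y_0\in\calT$ with $V(y_0)>u_0$, and let $u>2V(y_0)$. Start at $y_0$, and stop at the first irregular step or the first exit of $V(\bZ_n)$ from $[u_0,u)$. This time is almost surely finite, because until then the chain is in a finite set. By~\eqref{eq:sub}, the stopped process $\phi\{V(\bZ_n)\}$, set to zero at an irregular step, is a bounded submartingale. Let $P_u$ be the probability that it stops by a regular step into $\{V\geq u\}$. Optional stopping gives
\begin{equation*}
\phi\{V(y_0)\}\leq\phi(u_0)+\phi(2u)P_u,
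\end{equation*}
and so $P_u\geq bu^{-k}$.

Next, start from any state in $\calT$ with $V\geq u$. Stop at the first irregular step or the first time that $V<u/2$. By~\eqref{eq:slow}, the stopped process $1/V(\bZ_n)$, set to zero at an irregular step, has mean at most $u^{-1}+Cnu^{-2}$ at time $n$. By Markov's inequality and the second part of~\eqref{eq:slow}, the probability of stopping by time $n$ is at most $1/2+Cn/u$. This is at most $3/4$ when $n\leq b_2u$, for a suitable $b_2>0$.

The chain moves from $0$ to $y_0$ with positive probability. Combining the three stages, we obtain $b_3>0$ such that, for all large $u$,
\begin{equation}\label{eq:excursion}
\Prob(\text{an excursion from $0$ has at least $b_3u$ steps in $\{V\geq u/2\}$})\geq bu^{-k}.
\end{equation}
If $\alpha_0\geq0$, then $k=1$ and the return time to $0$ has infinite mean. Hence there is no stationary solution. For any $\alpha_0$, the return time has no exponential moment, so (M4) excludes geometric ergodicity.

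Finally, suppose that an invariant law $\mu$ exists. It is proportional to the expected occupation measure of an excursion. So~\eqref{eq:excursion} gives $\mu(V\geq u/2)\geq bu^{1-k}$ for large $u$. As $V(y)\leq C|y|$, the $k$th moment of $\mu$ is infinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
We retain the notation of the previous proof. The set $K_1$ is now finite. Choose $b_0>0$ with $b_0|\bar v|<1$ for all $v\in K_1$, and put
\begin{equation*}
\Psi(y)=\max\Big\{b_0|y|,\ \max_{v\in K_1}\ell_v(y)\Big\}.
\end{equation*}
This function is Lipschitz and lies between positive multiples of $|y|$. By Lemma~\ref{lem:select}(b), it equals $\ell_v$ on a conic neighbourhood of each $\bar v$.

Call a large state \emph{near} if $\calE(y)\leq4|y|^{7/4}$, and \emph{far} otherwise. We use the {\L}ojasiewicz inequality \citep[Corollary 2.6.7]{bcr98}: if $f_1$ and $f_2$ are continuous semi-algebraic functions on a compact semi-algebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^n\leq C|f_1|$ for some positive integer $n$. Apply it on the unit states, with $f_1=\calE$ and $f_2$ the distance to $\{\bar z:z\in K\}$. We obtain $\gamma\in(0,1/8]$ such that every near state has the form
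\begin{equation*}
y=u\bar v+O(u^{1-\gamma}),\qquad u=\Psi(y)=\ell_v(y),
\end{equation*}
for a unique $v\in K_1$. By~\eqref{eq:tube}, a regular step stays close to the same ray, so that $\Psi(\bZ_1)=\ell_v(\bZ_1)$.

The skeleton path from a near state has $x_t=uv_t+O(u^{1-\gamma})$ and $h_t=u(v-Qv)_t+O(u^{1-\gamma})$ for $1\leq t\leq p$. So~\eqref{eq:silent} holds with some fixed $\delta>0$. Also, $h_{i,t}\geq bu$ wherever $v_{i,t}>0$, so $U_+$ is exponentially small on $\calR$. Put $D=\Psi(\bZ_1)-\Psi(y)$ and $\kappa=\sum_{t=1}^p\sum_id_i^2v_{i,t}^3$. Since $\ip{v}{Hv}=2$, equations~\eqref{eq:decomp} and~\eqref{eq:moments} show that $D=O(u^{2/3})$ on $\calR$ and
\begin{equation*}
\E(D;\calR)=\tfrac12\kappa\theta(v)+\text{a negligible term},\qquad\E(D^2;\calR)=\kappa u\{1+O(u^{-\gamma})\}.
\end{equation*}
Let $f$ be a power function or $\log\log$, and let $w=u+O(u^{7/8})$. Taylor's theorem gives, up to a negligible term,
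\begin{equation}\label{eq:lamperti}
\E\{f(w+D);\calR\}-f(w)=\frac\kappa2\Big[\theta(v)f'(w)+\{1+O(w^{-\gamma})\}wf''(w)\Big].
\end{equation}

\emph{Transience when $\theta^*>1$.} Choose $v$ with $\theta(v)=\theta^*$, and take $f(w)=w^{-a}$ with $0<a<\theta^*-1$. The right side of~\eqref{eq:lamperti} is at most $-bw^{-a-1}$, which dominates $\Prob(\calR^c)$. Start from a state $y_0\in\calT$ close to the ray of $\bar v$. Stop at the first irregular step or when $\Psi$ falls below a large fixed level $u_1$. The stopped process $\Psi(\bZ_n)^{-a}$, set to one at an irregular step, is a non-negative supermartingale. So the probability of ever stopping is at most $\{u_1/\Psi(y_0)\}^a$, which is less than one for large $y_0$. The chain then avoids $0$ forever with positive probability, and is transient.

\emph{No positive recurrence when $\theta^*\geq0$.} Choose $v\in K_1$ with $\ip{v}{\tilde\alpha}\geq0$. For large states of $\calT$ close to its ray, $\E(D;\calR)$ has negligible negative part and $\E(D^2;\calR)$ lies between positive multiples of $\Psi(y)$. Regular steps preserve this part of $\calT$. Steps 3 and 4 of the previous proof therefore apply there with $k=1$, and with $\Psi$ and $D$ in place of $V$ and $U$. The return time to $0$ has infinite mean.

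\emph{Recurrence when $\theta^*\leq1$.} For a constant $\Lambda>0$, define
\begin{equation*}
\Xi(y)=3+\Psi(y)+\Lambda g(y)^+.
\end{equation*}
This lies between positive multiples of $1+|y|$. By~\eqref{eq:irregular}, irregular steps contribute negligibly to the means of $\Xi(\bZ_1)$ and $\log\log\Xi(\bZ_1)$.

At a far state we have $g(y)\geq m(y)/2$. So~\eqref{eq:tube} gives $g(\bZ_1)^+\leq g(y)^+-\eta'm(y)$ and $|D|\leq Cm(y)$ on $\calR$. Fix $\Lambda$ so large that this implies $\Xi(\bZ_1)\leq\Xi(y)-m(y)$. Since $m(y)\geq|y|^{7/8}$, the drift of $\Xi$ is at most $-1$ and the drift of $\log\log\Xi$ is negative at all sufficiently large far states.

At a near state, \eqref{eq:tube} gives $g(\bZ_1)^+\leq g(y)^+$ on $\calR$. Hence $\Xi(\bZ_1)\leq w+D$ on $\calR$, where $w=\Xi(y)=u+O(u^{7/8})$. For $f=\log\log$, the right side of~\eqref{eq:lamperti} equals
\begin{equation*}
\frac{\kappa}{2w\log w}\Big\{\theta(v)-1-\frac1{\log w}+O(w^{-\gamma})\Big\}.
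\end{equation*}
When $\theta^*\leq1$, this is negative for large $w$ and dominates the negligible terms. So (M3), applied to $\log\log\Xi$, proves recurrence.

\emph{Positive recurrence when $\theta^*<0$.} With $f(w)=w$, the same argument bounds the drift of $\Xi$ at a near state by $\kappa\theta(v)/2$ plus a negligible term. There are finitely many $v$, so (M2) applies to $\Xi$. The four conclusions together prove the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
It is NP-complete to decide whether a cubic graph has an independent set of size $k$ \citep[problem GT20]{gj79}. Let $G'$ be a cubic graph on $N\geq8$ nodes, with adjacency matrix $B$ and independence number $\nu$. Let the network $G$ be the complement of $G'$, which is regular of degree $N-4$.

Two nodes that are adjacent in $G'$ have a common neighbour in $G$, since their closed neighbourhoods in $G'$ cover at most six nodes. So, with $\mathbf 1$ the vector of ones, equal weights give
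\begin{equation*}
W^{(1)}=(\mathbf 1\mathbf 1^T-I-B)/(N-4),\qquad W^{(2)}=B/3.
\end{equation*}
Choose $\alpha_1=1-(k-1)/(4k)$, $\beta_{1,1}=(N-4)/(4k)$ and $\beta_{1,2}=-3(k-1)/(4k)$. Then
\begin{equation*}
A_1=I-\frac1{4k}\{k(I+B)-\mathbf 1\mathbf 1^T\}.
\end{equation*}
This matrix is symmetric, so we take $d_i=1$. It is positive semi-definite because the eigenvalues of $B$ are at most three. Thus $2\ip{x}{A_1x'}\leq\ip{x}{A_1x}+\ip{x'}{A_1x'}$, and $\sigma$ is the maximum of $\ip{x}{A_1x}$ over non-negative unit vectors $x$.

By \citet{ms65}, the minimum of $x^T(I+B)x$ over $x\geq0$ with $\mathbf 1^Tx=1$ is $1/\nu$. Hence $\sigma<1$ if and only if $\nu<k$. The intercepts are positive, so Theorem~\ref{thm:main} shows that there is no stationary solution exactly when $G'$ has an independent set of size $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
(a) For a non-negative unit vector $z=(x,x')$, put $a_1=2\ip{x}{x'}$ and $a_2=2\ip{x}{Wx'}$. Then
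\begin{equation*}
\ip{z}{\tilde Az}=\alpha_2+\alpha_1a_1+\beta a_2.
\end{equation*}
The matrix $W$ is stochastic and self-adjoint, so it has norm one and $a_1,a_2\in[0,1]$. This gives the upper bound.

The pair $(a_1,a_2)$ equals $(0,0)$ when $x'=0$. It equals $(1,1)$ when $x=x'$ is constant, and $(1,0)$ when $x=x'$ is supported on one node. So the bound is attained unless $\alpha_1<0<\beta$. In that case it is attained exactly when $(a_1,a_2)=(0,1)$ is possible.

Now $a_2=1$ forces $Wx'=x$ and $Wx=x'$, so $x+x'$ is constant by connectedness. If also $a_1=0$, then $x$ and $x'$ are equal multiples of the indicators of complementary sets, and every edge joins these two sets. Such vectors exist if and only if $G$ is bipartite, and they then give $(a_1,a_2)=(0,1)$.

(b) Here $W=(\mathbf 1\mathbf 1^T-I)/(N-1)$, and we take $d_i=1$. We have
\begin{equation*}
2(\mathbf 1^Tx)(\mathbf 1^Tx')\leq\tfrac12\{\mathbf 1^T(x+x')\}^2\leq\tfrac12N|x+x'|^2=\tfrac12N(1+a_1).
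\end{equation*}
Therefore
\begin{equation*}
\alpha_1a_1+\beta a_2\leq\alpha_1a_1+\frac{\beta}{N-1}\Big\{\frac N2(1+a_1)-a_1\Big\}.
\end{equation*}
The right side is linear in $a_1\in[0,1]$, with end values $\beta N/\{2(N-1)\}$ and $\alpha_1+\beta$. The first is attained when $x$ and $x'$ are equal multiples of the indicators of complementary halves of the nodes. The second is attained when $x=x'$ is constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armillotta and Fokianos(2023)]{nna}
Armillotta, M. and Fokianos, K. (2023) Nonlinear network autoregression. \emph{Ann. Statist.}, \textbf{51}, 2526--2552.

\bibitem[Armillotta and Fokianos(2024)]{pnar}
Armillotta, M. and Fokianos, K. (2024) Count network autoregression. \emph{J. Time Ser. Anal.}, \textbf{45}, 584--612.

\bibitem[Baeumer and Kresin(2026)]{bk26}
Baeumer, B. and Kresin, C. (2026) Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

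\bibitem[Bochnak et~al.(1998)]{bcr98}
Bochnak, J., Coste, M. and Roy, M.-F. (1998) \emph{Real Algebraic Geometry}. Berlin: Springer.

\bibitem[Br\'emaud and Massouli\'e(1996)]{bm96}
Br\'emaud, P. and Massouli\'e, L. (1996) Stability of nonlinear Hawkes processes. \emph{Ann. Probab.}, \textbf{24}, 1563--1588.

\bibitem[Chan and Tong(1985)]{ct85}
Chan, K.~S. and Tong, H. (1985) On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. \emph{Adv. Appl. Probab.}, \textbf{17}, 666--678.

\bibitem[Costa et~al.(2023)]{cmm2}
Costa, M., Maillard, P. and Muraro, A. (2023) (Almost) complete characterization of stability of a discrete-time Hawkes process with inhibition and memory of length two. arXiv:2305.08498.

\bibitem[Costa et~al.(2024)]{cmm3}
Costa, M., Maillard, P. and Muraro, A. (2024) Stability of discrete-time Hawkes process with inhibition: towards a general condition. arXiv:2409.01660.

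\bibitem[Garey and Johnson(1979)]{gj79}
Garey, M.~R. and Johnson, D.~S. (1979) \emph{Computers and Intractability}. San Francisco: Freeman.

\bibitem[Goles and Olivos(1980)]{go80}
Goles, E. and Olivos, J. (1980) Periodic behaviour of generalized threshold functions. \emph{Discrete Math.}, \textbf{30}, 187--189.

\bibitem[Hahnloser et~al.(2003)]{hss03}
Hahnloser, R.~H.~R., Seung, H.~S. and Slotine, J.-J. (2003) Permitted and forbidden sets in symmetric threshold-linear networks. \emph{Neural Comput.}, \textbf{15}, 621--638.

\bibitem[Kaplan(2000)]{kaplan00}
Kaplan, W. (2000) A test for copositive matrices. \emph{Linear Algebra Appl.}, \textbf{313}, 203--206.

\bibitem[Khabou et~al.(2026)]{kmcc26}
Khabou, M., Marks, J., Corneck, J. and Cohen, E.~A.~K. (2026) Poisson autoregression on a large network with a stochastic block model structure. arXiv:2610.05365.

\bibitem[Knight et~al.(2020)]{gnar}
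Knight, M., Leeming, K., Nason, G. and Nunes, M. (2020) Generalized network autoregressive processes and the GNAR package. \emph{J. Statist. Softw.}, \textbf{96}(5), 1--36.

\bibitem[Lamperti(1960)]{lamperti60}
Lamperti, J. (1960) Criteria for the recurrence or transience of stochastic process. I. \emph{J. Math. Anal. Appl.}, \textbf{1}, 314--330.

\bibitem[Liu and Nason(2023)]{ln23}
Liu, H. and Nason, G. (2023) New methods for network count time series. arXiv:2312.01944.

\bibitem[Lu and Zhu(2026)]{lz26}
Lu, Y. and Zhu, F. (2026) Stationary unit roots in softplus INGARCH models. arXiv:2610.19421.

\bibitem[Luo and Tseng(1992)]{lt92}
Luo, Z.-Q. and Tseng, P. (1992) Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. \emph{SIAM J. Optim.}, \textbf{2}, 43--54.

\bibitem[Marcus and Westervelt(1989)]{mw89}
Marcus, C.~M. and Westervelt, R.~M. (1989) Dynamics of iterated-map neural networks. \emph{Phys. Rev. A}, \textbf{40}, 501--504.

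\bibitem[Meyn and Tweedie(2009)]{mt09}
Meyn, S. and Tweedie, R.~L. (2009) \emph{Markov Chains and Stochastic Stability}, 2nd edn. Cambridge: Cambridge University Press.

\bibitem[Motzkin and Straus(1965)]{ms65}
Motzkin, T.~S. and Straus, E.~G. (1965) Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, \textbf{17}, 533--540.

\bibitem[Raad and L\"ocherbach(2020)]{rl20}
Raad, M.~B. and L\"ocherbach, E. (2020) Stability for Hawkes processes with inhibition. arXiv:2004.01887.

\bibitem[Seeger(1999)]{seeger99}
Seeger, A. (1999) Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions. \emph{Linear Algebra Appl.}, \textbf{292}, 1--14.

\bibitem[Wei{\ss} et~al.(2022)]{softplus}
Wei{\ss}, C.~H., Zhu, F. and Hoshiyar, A. (2022) Softplus INGARCH models. \emph{Statist. Sinica}, \textbf{32}, 1099--1120.

\bibitem[Willems(1972)]{willems72}
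Willems, J.~C. (1972) Dissipative dynamical systems part I: general theory. \emph{Arch. Rational Mech. Anal.}, \textbf{45}, 321--351.

\bibitem[Zames and Falb(1968)]{zf68}
Zames, G. and Falb, P.~L. (1968) Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, \textbf{6}, 89--108.

\end{thebibliography}

\end{document}
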